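# WHEN DOES THE GMRES METHOD REGULARIZE A SEVERELY ILL-POSED PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GMRES method, terminated by the discrepancy principle, is known to regularize a linear ill-posed problem whose error-free right-hand side generates a finite-dimensional Krylov subspace. We ask when it does so for every solution. Let $A$ be a compact injective operator on a Hilbert space whose singular values satisfy $s_{n+k}\le s_n/2$ for some $k$ and all $n$. If the space is real, let the eigenvalues of $A$ be real. We show that GMRES is a regularization method, for some value of the discrepancy constant, if and only if the resolvent of $A$ has minimal growth on circles whose radii decrease geometrically to zero. There is then a critical constant: every larger value works, and a smaller one works only for a meager set of solutions. When $s_{n+1}/s_n\to0$, no assumption on the eigenvalues is needed, and the critical constant is $\limsup 1/\cos\theta_n$, where $\theta_n$ is the largest angle between the spans of the first $n$ left and right singular vectors. We also derive necessary conditions whenever the singular values decay faster than every power. They show that GMRES is not a regularization method for the integral operators behind the test problems `heat`, `baart` and `wing`.

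**Key words.** Regularization, ill-posed problems, GMRES, discrepancy principle, principal angles.

**AMS subject classifications.** 65F10, 65F22, 65J20, 47A52

## 1. Introduction.

Let $\mathcal X$ be an infinite-dimensional separable Hilbert space, real or complex, and let $A:\mathcal X\to\mathcal X$ be compact and injective, with range $\mathcal R(A)$. Write its singular system as $Av_n=s_nu_n$, where $s_1\ge s_2\ge\dots>0$. We wish to approximate the solution of the ill-posed equation

$$Ax=b \tag{1.1}$$

from an element $b^\delta\in\mathcal X$ and a number $\delta>0$ such that

$$\|b-b^\delta\|\le\delta. \tag{1.2}$$

The GMRES method of Saad and Schultz [18], started with $x_0^\delta=0$, determines the element $x_m^\delta$ of $\mathcal K_m(A,b^\delta)=\operatorname{span}\{b^\delta,Ab^\delta,\dots,A^{m-1}b^\delta\}$ that minimizes $\|b^\delta-Ax_m^\delta\|$. It is attractive because it does not use the adjoint of $A$. The iterations are terminated by the discrepancy principle.

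**Stopping Rule 1.1.** *Fix $\alpha\ge1$. Stop at the smallest index $m=m_\delta\ge0$ for which $\|b^\delta-Ax_m^\delta\|\le\alpha\delta$.*

Let $\mathcal S_\alpha$ be the set of solutions $x$ such that, for all small $\delta$, the rule terminates for every $b^\delta$ that satisfies (1.2), and

$$\lim_{\delta\searrow0}\ \sup_{\|b-b^\delta\|\le\delta}\|x-x^\delta_{m_\delta}\|=0. \tag{1.3}$$

GMRES is a *regularization method* with constant $\alpha$ if $\mathcal S_\alpha=\mathcal X$. The sets $\mathcal S_\alpha$ increase with $\alpha$, because increasing $\alpha$ has the same effect as overestimating $\delta$.

A vector $x$ is of *finite grade* if $p(A)x=0$ for some nonzero polynomial $p$. Calvetti, Lewis and Reichel [2] proved that every such vector lies in $\mathcal S_\alpha$ for a sufficiently large $\alpha$ that depends on $x$. They illustrated the method on two severely ill-posed integral equations. Their theorem covers the finite linear combinations of root vectors of $A$ and leaves all other solutions open.

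Regularization for all solutions is classical for conjugate gradient type methods with a self-adjoint operator; see Nemirovskii [13] and Hanke [6]. Plato [16] treated stationary iterations under resolvent conditions. For GMRES, Jensen and Hansen [11] related success and failure to the mixing of left and right singular vectors. Novati [14] and Gazzola et al. [4] studied properties and shortcomings of Arnoldi-based methods, and Caruso, Michelangeli and Novati [3] investigated whether $x$ lies in the closed Krylov subspace of the exact data. For singular matrices, Morikuni and Rozložník [12] showed that the angles between the ranges of $A$ and $A^T$ affect the accuracy of GMRES. We know of no earlier necessary and sufficient condition for GMRES to be a regularization method.

We give such a condition for severely ill-posed problems. Three decay assumptions are used, each stronger than the preceding one:

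$$n^ps_n\to0\quad\text{for every }p>0, \tag{1.4}$$

$$s_{n+k}\le s_n/2\quad\text{for some }k\text{ and all }n, \tag{1.5}$$

$$s_{n+1}/s_n\to0. \tag{1.6}$$

For instance, (1.5) holds when $s_n$ is comparable to $q^n$ with $0<q<1$. When $\mathcal X$ is real, spectral notions refer to its complexification.

DEFINITION (Circle Condition). *The operator $A$ satisfies the Circle Condition if there is an $M\ge2$ such that every interval $[t,Mt]$, $t>0$, contains a radius $r$ with*

$$\|w(wI-A)^{-1}\|\le M\qquad\text{for all }w\in\mathbb C,\ |w|=r.$$

*Such radii are called admissible.*

Only small $t$ matter, since $M$ may be increased. We also introduce the *critical constant*

$$\alpha_*=\lim_{\epsilon\searrow0}\frac1{\beta(\epsilon)},\qquad \beta(\epsilon)=\inf\{\|g-Ah\|:\ \|g\|=1,\ (1+\|h\|)\|Ag\|\le\epsilon\}. \tag{1.7}$$

It lies in $[1,\infty]$ and measures how closely exact data can imitate a vector that $A$ nearly annihilates. Our results are the following. Recall that a set is meager if it is a countable union of nowhere dense sets.

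1. Under (1.4), the set $\mathcal S_\alpha$ is meager unless the vectors of finite grade are dense and $\alpha\ge\alpha_*$ (Theorem 4.9). Thus the hypothesis of [2] has to hold on a dense set.
2. Under (1.5), and with real eigenvalues if $\mathcal X$ is real, GMRES is a regularization method for some $\alpha$ if and only if the Circle Condition holds. Every $\alpha>\alpha_*$ then works, and no $\alpha<\alpha_*$ does (Theorem 4.10).
3. Under (1.6), with no assumption on the eigenvalues, the same threshold holds and $\alpha_*=\limsup 1/\cos\theta_n$ (Theorem 4.11). Here $\theta_n$ is the largest principal angle between $\mathcal U_n=\operatorname{span}\{u_1,\dots,u_n\}$ and $\mathcal V_n=\operatorname{span}\{v_1,\dots,v_n\}$.

The last result turns the mixing of singular vectors into an exact criterion. It also shows that the customary choice of $\alpha$ slightly above one can fail when a larger constant succeeds.

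Section 2 collects preliminary results. Sufficient conditions are established in Section 3 and necessary conditions in Section 4. Section 5 discusses examples, among them the two operators used in [2].

## 2. The GMRES method and the Circle Condition.

We have $x_m^\delta=q(A)b^\delta$ for a polynomial $q$ of degree less than $m$. The discrepancy is $d_m^\delta=b^\delta-Ax_m^\delta=p(A)b^\delta$, where $p(z)=1-zq(z)$. The minimization property gives

$$|f(0)|\,\|d_m^\delta\|\le\|f(A)b^\delta\|\qquad\text{for all polynomials }f\text{ of degree at most }m. \tag{2.1}$$

Complex coefficients are allowed also when $\mathcal X$ is real: divide by $f(0)$ and take real parts.

Put $R_w=w(wI-A)^{-1}$, so that

$$R_wA=w(R_w-I). \tag{2.2}$$

When the circle $|w|=r$ avoids the spectrum, define

$$Q_r=\frac1{2\pi i}\oint_{|w|=r}R_w\frac{dw}{w},\qquad P_r=I-Q_r,\qquad G_r=-\frac1{2\pi i}\oint_{|w|=r}R_w\frac{dw}{w^2}.$$

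Thus $P_r$ is the spectral projection for the eigenvalues of modulus larger than $r$. For admissible $r$ and every polynomial $f$,

$$P_r=AG_r=G_rA,\qquad\|G_r\|\le M/r,\qquad\|f(A)Q_r\|\le M\max_{|w|=r}|f(w)|. \tag{2.3}$$

Let $\omega(t,x)=\inf_{z\in\mathcal X}(\|x-Az\|+t\|z\|)$. This function of $t>0$ is concave and nondecreasing, and it is positive when $x\ne0$. By (2.2) and (2.3), for admissible $r=|w|$,

$$\|Q_rx\|\le M\omega(r,x),\qquad\|R_wx\|\le(M+1)\omega(r,x). \tag{2.4}$$

LEMMA 2.1. *Assume the Circle Condition. Then:*

(a) *$\mathcal R(A)$ is dense, and $P_rx\to x$ for every $x$ as $r\to0$ through admissible radii.*

(b) *Stopping Rule 1.1 terminates for every $b^\delta$ and $\delta>0$.*

(c) *$\alpha_*\le M$.*

(d) *The eigenvalues, ordered by decreasing modulus and counted with algebraic multiplicity, satisfy $s_n/(2M^2)\le|\lambda_n|\le2M^2s_n$.*

*Proof.* (a) The vectors $Q_rx$ are bounded and $AQ_rx\to0$. Since $A$ is injective, $Q_rx\to0$ weakly. Hence $x$ is the weak limit of $AG_rx$, and $\mathcal R(A)$ is dense. It follows that $\omega(r,x)\to0$, and (2.4) applies.

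(b) Let $\chi$ be the characteristic polynomial of $A$ on $\mathcal R(P_r)$, scaled so that $\chi(0)=1$. Multiply $\chi$ by the Taylor polynomials of $1/\chi$ at the origin. This gives polynomials $p_j$ with $p_j(0)=1$, $p_j(A)P_r=0$ and $p_j\to1$ uniformly on $|w|=r$. By (2.3), $p_j(A)\to Q_r$. Thus $\inf_m\|d_m^\delta\|\le\|Q_rb^\delta\|$, which tends to zero with $r$.

(c) Let $g,h$ be as in (1.7), and choose an admissible $r$ with $1\le r\epsilon^{1/2}/\|Ag\|\le M$. By (2.3), $\|P_rg\|\le M\epsilon^{1/2}$ and $\|Q_rAh\|\le M^2\epsilon^{1/2}$. Therefore $M\|g-Ah\|\ge\|Q_r(g-Ah)\|\ge1-(M+M^2)\epsilon^{1/2}$.

(d) If $r$ is admissible and $P_r$ has rank $j$, then (2.3) gives $s_{j+1}\le Mr$ and, when $j\ge1$, $s_j\ge r/M$. In particular, there are infinitely many eigenvalues. Apply the first bound with $r\in[2|\lambda_n|,2M|\lambda_n|]$ and the second with $r\in[|\lambda_n|/(2M),|\lambda_n|/2]$. □

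The cosine of $\theta_n$ is the smallest singular value of the matrix $[\langle u_i,v_j\rangle]_{i,j=1}^n$. Equivalently,

$$\cos\theta_n=\min\{\operatorname{dist}(g,\mathcal U_n):\ g\perp\mathcal V_n,\ \|g\|=1\}. \tag{2.5}$$

LEMMA 2.2. *Assume (1.6). Then $\alpha_*=\limsup 1/\cos\theta_n$. If $\alpha_*<\infty$, then the Circle Condition holds.*

*Proof.* Let $g_n$ attain the minimum in (2.5), and let $Ah_n$ be its orthogonal projection onto $\mathcal U_n$. Then $(1+\|h_n\|)\|Ag_n\|\le s_{n+1}(1+1/s_n)\to0$ and $\|g_n-Ah_n\|=\cos\theta_n$. Hence $\alpha_*\ge\limsup1/\cos\theta_n$.

Conversely, let $g,h$ be as in (1.7) with $\epsilon$ small. Choose $n$ with $s_{n+1}\le\epsilon^{-1/2}\|Ag\|<s_n$, and note that $n\to\infty$ as $\epsilon\to0$. The component of $g$ in $\mathcal V_n$ has norm at most $\epsilon^{1/2}$, and $\operatorname{dist}(Ah,\mathcal U_n)\le s_{n+1}\|h\|\le\epsilon^{1/2}$. Thus $\|g-Ah\|\ge(1-\epsilon^{1/2})\cos\theta_n-2\epsilon^{1/2}$, which gives the opposite inequality.

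Now let $\cos\theta_n\ge8\eta>0$ for all large $n$. For such $n$, suppose that $s_{n+1}/\eta\le|w|\le\eta s_n$ and that $\|(wI-A)f\|\le\eta|w|$ for a unit vector $f$. Then the component of $f$ in $\mathcal V_n$ has norm at most $2\eta$, and $\operatorname{dist}(f,\mathcal U_n)\le2\eta$. By (2.5), $8\eta(1-2\eta)\le4\eta$, which is false because $\eta\le1/8$. The Fredholm alternative therefore gives $\|R_w\|\le1/\eta$. The remaining small radii lie in the intervals $(\eta s_n,s_n/\eta)$, which are disjoint for large $n$. These cannot cover an interval $[t,t/\eta^2]$. □

## 3. Sufficient conditions for regularization.

In this section we assume the Circle Condition. No assumption is made on the decay of the singular values. The first lemma finds a circle on which the noise is amplified by little more than $\alpha_*$. Its proof uses the bisection argument for bases of Gurarii and James; see [10].

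LEMMA 3.1. *Let $\alpha'>\alpha_*$ and $0<\vartheta<1$. There is a $c>0$ such that, for every $t\in(0,1]$ and $e\in\mathcal X$, some admissible $r\in[ct,\vartheta t]$ satisfies $\max_{|w|=r}\|R_we\|\le\alpha'\|e\|$.*

*Proof.* Let $\|e\|=1$, $0<\epsilon\le\vartheta$ and $N=2^n$. Choose admissible radii $r_0\in[t/M,t]$ and $r_i\in[\epsilon^2r_{i-1}/M^2,\epsilon^2r_{i-1}/M]$ for $1\le i\le N$. Put $D_i=Q_{r_{i-1}}-Q_{r_i}$ and $z_i=D_i^*D_ie$.

The range and null space of a projection of norm at most $M$ make an angle whose cosine is at most $\gamma=(1-M^{-2})^{1/2}$. For vectors $y$ and $z$ in these two subspaces, $\|y+z\|^2\le(1+\gamma)(\|y\|^2+\|z\|^2)$. The projection $Q_{r_i}^*$ annihilates $z_j$ for $j\le i$ and fixes $z_j$ for $j>i$. With $S=\sum\|D_ie\|^2$, repeated bisection therefore gives

$$S^2=\Big|\Big\langle\sum z_i,e\Big\rangle\Big|^2\le(1+\gamma)^n\sum\|z_i\|^2\le4M^2(1+\gamma)^nS.$$

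Since $1+\gamma<2$, we can fix $n$, depending only on $\epsilon$ and $M$, so that $\|D_ie\|\le\epsilon$ for some $i$.

Set $g=Q_{r_i}e$ and $h=-G_{r_{i-1}}e$. Then

$$e=g-Ah+D_ie,\qquad\|Ag\|\le Mr_i,\qquad\|h\|\le M/r_{i-1}.$$

Hence $(1+\|h\|)\|Ag\|\le(1+M)\epsilon^2$. If $\|g\|\ge1$, division by $\|g\|$ and (1.7) give $\|g\|\le(1+\epsilon)/\beta((1+M)\epsilon^2)$. This bound also holds if $\|g\|<1$, because $\beta\le1$.

Choose an admissible $r\in[r_i/\epsilon,Mr_i/\epsilon]$. Then $r_N\le r\le\epsilon r_{i-1}\le\vartheta t$. For $|w|=r$, (2.2) yields

$$\|R_we-g\|\le\frac Mr\|Ag\|+(M+1)r\|h\|+M\epsilon\le4M^2\epsilon.$$

The lemma follows by fixing $\epsilon$ sufficiently small. □

THEOREM 3.2. *Assume the Circle Condition and let $\alpha>\alpha_*$. Then $\mathcal S_\alpha=\mathcal X$. Moreover, there is a constant $C$, depending only on $A$ and $\alpha$, such that (1.2) with $0<\delta\le\omega(1,x)$ implies*

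$$\|x-x^\delta_{m_\delta}\|\le C\inf_{z\in\mathcal X}\big(\|x-Az\|+(\delta\|z\|)^{1/2}\big). \tag{3.1}$$

*Proof.* If $x=0$, then $m_\delta=0$ and the error vanishes. Let $x\ne0$, put $e=b^\delta-b$, and choose $t\in(0,1]$ with $t\,\omega(t,x)=\delta$. Fix $\alpha'\in(\alpha_*,\alpha)$ and then $\vartheta\in(0,1/M)$ with

$$(2M\alpha+M^2+2M+2)\vartheta\le(\alpha-\alpha')/2.$$

Let $r$ be given by Lemma 3.1. Let $p$ and $q$ be the polynomials of step $m=m_\delta$, and put $\Gamma=\max_{|w|=r}|p(w)|\ge1$. We first bound $\Gamma$. If $m=0$, then $\Gamma=1$, so let $m\ge1$.

Choose $w_1$ with $|w_1|=r$ and $|p(w_1)|=\Gamma$. By the maximum principle, there is a $w_2$ on an admissible circle with radius in $[t/M,t]$ such that $|p(w_2)|\ge\Gamma$. Put $\xi=w_1/w_2$, so that $|\xi|\le M\vartheta<1$. The polynomial

$$f(z)=w_1\left(\frac{1-p(z)/p(w_1)}{w_1-z}-\frac{1-p(z)/p(w_2)}{w_2-z}\right)$$

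has degree at most $m-1$, and $|f(0)|\ge1-1/\Gamma-2M\vartheta$. By (2.2),

$$f(A)b^\delta=w_1(R_{w_1}-R_{w_2})x+(R_{w_1}-\xi R_{w_2})e-\Big(\frac{R_{w_1}}{p(w_1)}-\frac{\xi R_{w_2}}{p(w_2)}\Big)d_m^\delta.$$

The norms of the three terms are at most $2(M+1)\vartheta\delta$, $(\alpha'+M^2\vartheta)\delta$ and $2M\alpha\delta/\Gamma$, by (2.4), Lemma 3.1 and the stopping rule, respectively. Since $\|d_{m-1}^\delta\|>\alpha\delta$, inequality (2.1) gives

$$\alpha(1-1/\Gamma-2M\vartheta)\le\alpha'+(M^2+2M+2)\vartheta+2M\alpha/\Gamma.$$

Thus $\Gamma\le2\alpha(2M+1)/(\alpha-\alpha')$.

On $|w|=r$ we have $|q(w)|\le(1+\Gamma)/r$. Split the error as

$$x-x_m^\delta=G_r(d_m^\delta-e)+p(A)Q_rx-q(A)Q_re.$$

By (2.3) and (2.4), its norm is at most $M(\alpha+2+\Gamma)\delta/r+M^2\Gamma\,\omega(r,x)$. Since $ct\le r\le t$, this is bounded by a constant times $\delta/t=\omega(t,x)$.

For every $\tau>0$, either $\delta/t\le\delta/\tau$ or $\omega(t,x)\le\omega(\tau,x)$. Hence $\delta/t\le\delta/\tau+\|x-Az\|+\tau\|z\|$ for all $z$, and minimization over $\tau$ gives (3.1). The right-hand side of (3.1) tends to zero with $\delta$ by Lemma 2.1(a). □

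## 4. Necessary conditions for regularization.

The iterates depend nonlinearly on the data, so the uniform boundedness principle is not available. We use Baire's theorem to obtain a bound near one solution, and then choose the noise so that $b^\delta$ lies in an invariant subspace, which the iterates cannot leave. Invariant subspaces are always understood to be closed.

**In Lemmas 4.1–4.8 we assume that $\mathcal S_\alpha$ is not meager.**

LEMMA 4.1. *The range of $A$ is dense. There are an open ball $\mathcal B$ and constants $\delta_0,C_0>0$ such that, whenever $x\in\mathcal B$ and $\|b^\delta-Ax\|<\delta\le\delta_0$, the rule terminates and $\|x^\delta_{m_\delta}\|\le C_0$.*

*Proof.* For $b^\delta=Ax$, all iterates lie in $\mathcal R(A)$. Hence $\mathcal S_\alpha$ lies in the closure of $\mathcal R(A)$, which cannot be a proper subspace.

Let $F_j$ be the set of $x$ such that the rule terminates with $\|x^\delta_{m_\delta}\|\le j$ whenever $\|b^\delta-Ax\|<\delta\le1/j$. This set is closed, because the inequality is strict and the computed solution depends only on $b^\delta$ and $\delta$. The sets $F_j$ cover $\mathcal S_\alpha$, so one of them has an interior point. □

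Let $\mathcal E_0$ be an invariant subspace that meets $\mathcal B$. The constants below may depend on $\mathcal E_0$. In the language of interpolation theory, the next lemma states that the invariant subspaces containing $\mathcal E_0$ are uniformly $K$-closed; see Pisier [15] for this notion.

LEMMA 4.2. *There is a $C_1\ge1$ with the following property. Let $\mathcal E\supset\mathcal E_0$ be invariant, let $t>0$, and let $h,e\in\mathcal X$ satisfy $Ah+e\in\mathcal E$. Then there are $h',e'\in\mathcal E$ with*

$$Ah'+e'=Ah+e,\qquad t\|h'\|+\|e'\|\le C_1(t\|h\|+\|e\|).$$

*Proof.* Let $\mathcal B$ contain the closed ball of radius $\rho$ about $\hat x\in\mathcal E_0$, and put $t_1=\delta_0/(2\rho)$. For $t>t_1$, take $h'=0$. For $t\le t_1$, scale $h$ and $e$ so that $t\|h\|+\|e\|=\rho t$. Apply Lemma 4.1 with $x=\hat x+h$, $b^\delta=Ax+e$ and $\delta=2\rho t$. Since $b^\delta\in\mathcal E$, also $y=x^\delta_{m_\delta}\in\mathcal E$. The vectors $h'=y-\hat x$ and $e'=b^\delta-Ay$ satisfy $t\|h'\|+\|e'\|\le(C_0+\|\hat x\|+2\alpha\rho)t$. □

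For invariant subspaces $\mathcal E\subset\mathcal F$, let $A[\mathcal F/\mathcal E]$ be the compression of $A$ to $\mathcal F\ominus\mathcal E$. It represents the operator induced on the quotient. The *blocks* of a finite chain of invariant subspaces are the compressions defined by consecutive members. Deleting a member *merges* two blocks. Let $\nu(T,t)$ be the number of singular values of $T$ that are at least $t$.

LEMMA 4.3. *Let $\mathcal E_0\subset\mathcal E\subset\mathcal F\subset\mathcal G$ be invariant. Put $A_1=A[\mathcal F/\mathcal E]$, $A_2=A[\mathcal G/\mathcal F]$, $A_3=A[\mathcal G/\mathcal E]$ and $C_2=1+12C_1$. For every $t>0$:*

(a) *If $\|A_1\|,\|A_2\|\le t$, then $\|A_3\|\le C_2t$.*

(b) *If $|w|\le t$, $K\ge1$ and $\|(A_i-wI)^{-1}\|\le K/t$ for $i=1,2$, then $\|(A_3-wI)^{-1}\|\le C_2K^2/t$.*

(c) *$\nu(A_3,t/C_2)\ge\nu(A_1,t)+\nu(A_2,t)$.*

*Proof.* Write $A_3=\begin{bmatrix}A_1&B\\0&A_2\end{bmatrix}$. For $f\in\mathcal G\ominus\mathcal F$ we have $Af-A_2f\in\mathcal F$. Apply Lemma 4.2 to this vector and project onto $\mathcal F\ominus\mathcal E$. This gives

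$$Bf=A_1h+e,\qquad t\|h\|+\|e\|\le2C_1(t\|f\|+\|A_2f\|). \tag{4.1}$$

The factor 2 allows us to treat real and imaginary parts separately when $\mathcal X$ is real. Part (a) follows at once.

For (b), let $f=(A_2-wI)^{-1}z$ with $\|z\|=1$. Then $t\|f\|+\|A_2f\|\le2K+1$, and

$$(A_1-wI)^{-1}Bf=h+(A_1-wI)^{-1}(wh+e)$$

has norm at most $2C_1(K+1)(2K+1)/t\le12C_1K^2/t$. This bounds the off-diagonal block of the inverse.

For (c), let $\mathcal W_i$ be spanned by the right singular vectors of $A_i$ whose singular values are at least $t$. Let $f_i\in\mathcal W_i$ and $z=A_3(f_1+f_2)$. Then $t\|f_2\|\le\|A_2f_2\|\le\|z\|$. Apply (4.1) to $f_2$ to obtain $t\|h\|+\|e\|\le4C_1\|z\|$. Since

$$t\|f_1\|-t\|h\|\le\|A_1(f_1+h)\|\le\|z\|+\|e\|,$$

we get $t\|f_1+f_2\|\le(2+4C_1)\|z\|$. The minimax principle gives (c). □

The following lemma is a form of Ringrose's triangularization [17]. We use the theorem that a compact operator on an infinite-dimensional complex or real Hilbert space has a nontrivial invariant subspace [1, 8].

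LEMMA 4.4. *Let $\mathcal E\subset\mathcal F$ be invariant. If $\mathcal X$ is real, assume that $A[\mathcal F/\mathcal E]$ has real spectrum. In a maximal chain of invariant subspaces from $\mathcal E$ to $\mathcal F$, the block between a member and its immediate predecessor is one-dimensional and acts by a spectral value of $A[\mathcal F/\mathcal E]$. If $\tau>0$ is at least the spectral radius of $A[\mathcal F/\mathcal E]$, then some finite chain from $\mathcal E$ to $\mathcal F$ has all its blocks of norm at most $\tau$.*

*Proof.* The resolvent set of $A[\mathcal F/\mathcal E]$ is connected, so its spectrum contains the spectrum of every block. A block between immediate neighbors has no nontrivial invariant subspace. It is therefore finite-dimensional, and then one-dimensional.

A member $\mathcal N\ne\mathcal E$ without an immediate predecessor is the closure of the union of its predecessors $\mathcal N'$. By compactness, $\|A[\mathcal N/\mathcal N']\|\to0$ as $\mathcal N'$ increases to $\mathcal N$. Thus every $\mathcal N\ne\mathcal E$ has a predecessor with $\|A[\mathcal N/\mathcal N']\|\le\tau$. Similarly, every $\mathcal N\ne\mathcal F$ has a successor with the corresponding property.

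Consider the supremum of the members that can be reached from $\mathcal E$ by finitely many blocks of norm at most $\tau$. By the first property it can itself be reached, and by the second it equals $\mathcal F$. □

LEMMA 4.5. *If (1.4) holds, then the vectors of finite grade are dense.*

*Proof.* Their closure $\mathcal M$ is an invariant subspace that contains every $\mathcal R(P_r)$. Hence $A[\mathcal X/\mathcal M]$ has spectral radius zero. Suppose that $\mathcal M\ne\mathcal X$, and take a maximal chain from $\mathcal M$ to $\mathcal X$. By Lemma 4.4, an immediate predecessor of $\mathcal X$ would contain $\mathcal R(A)$, which is dense. Therefore the union of the proper members is dense, and one of them meets $\mathcal B$. Take it as $\mathcal E_0$. Then $T=\|A[\mathcal X/\mathcal E_0]\|>0$, again because $\mathcal R(A)$ is dense.

Let $i\ge1$ and $\tau=TC_2^{-i-2}$. Choose a finite chain from $\mathcal E_0$ to $\mathcal X$ with blocks of norm at most $\tau$, and merge adjacent blocks for as long as this bound can be preserved. More than $2^{i+1}$ blocks remain. Otherwise $i+1$ rounds of pairwise merging and Lemma 4.3(a) would give $T\le C_2^{i+1}\tau<T$.

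Merge the first $2^{i+1}$ blocks in pairs. Each of the resulting $2^i$ blocks has a singular value larger than $\tau$. After $i$ further rounds, Lemma 4.3(c) gives a compression of $A$ with $2^i$ singular values that are at least $\tau C_2^{-i}$. Thus

$$s_{2^i}\ge TC_2^{-2i-2},\qquad i=1,2,\dots,$$

which contradicts (1.4). □

LEMMA 4.6. *If $\mathcal B$ contains a vector $\hat x$ of finite grade, then $\alpha\ge\alpha_*$.*

*Proof.* Suppose that $\alpha<\alpha_*$. There are constants $0<c<c'<1/\alpha$ and sequences $g_j,h_j$ such that

$$\|g_j\|=1,\qquad\epsilon_j=(1+\|h_j\|)\|Ag_j\|\to0,\qquad\limsup\|e_j\|\le c,$$

where $e_j=g_j-Ah_j$. Since $A$ is injective, $g_j\to0$ weakly.

We may assume that also $e_j\to0$ weakly. Indeed, along a subsequence $e_j$ has a weak limit $e_\infty$, and $\limsup\|e_j-e_\infty\|\le c$. Since $\mathcal R(A)$ is dense, we can choose $z_j$ with $Az_j\to e_\infty$, growing so slowly that $\|z_j\|\|Ag_j\|\to0$. Replace $h_j$ by $h_j+z_j$.

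We now omit the index $j$ and put

$$\zeta=\frac{\epsilon^{1/2}}{1+\|h\|},\qquad\kappa=\frac{\epsilon^{1/4}}{1+\|h\|},\qquad v=g+\zeta h.$$

Then $v=g+o(1)$ and $Av/\zeta=Ah+o(1)$. In particular, $\|Av\|=O(\zeta)=o(\kappa)$. Let

$$x=\hat x+\kappa h,\qquad b^\delta=A\hat x+\kappa v,\qquad\delta=c'\kappa.$$

For large $j$ we have $x\in\mathcal B$ and $\|b^\delta-Ax\|=\kappa\|e+o(1)\|<\delta\le\delta_0$. Hence $y=x^\delta_{m_\delta}$ exists and $\|y\|\le C_0$.

Let $\hat p$ be the minimal polynomial of $\hat x$, of degree $\ell\ge0$, scaled so that $\hat p(0)=1$. The operator $\hat p(A)-I$ is compact, so

$$\hat p(A)(I-A/\zeta)b^\delta=\kappa\hat p(A)(e+o(1))=\kappa(e+o(1)).$$

By (2.1), $m_\delta\le\ell+1$ for large $j$. We can therefore write

$$y=\gamma\hat p(A)v+q_1(A)b^\delta$$

with a scalar $\gamma$ and a polynomial $q_1$ of degree less than $\ell$.

The vectors $A^ib^\delta$, $0\le i<\ell$, converge to a basis of the invariant subspace $\hat{\mathcal E}=\operatorname{span}\{A\hat x,\dots,A^\ell\hat x\}$. The vector $\hat p(A)v=g+o(1)$ has norm tending to one and tends weakly to zero. Thus the Gram matrix of these $\ell+1$ vectors has a nonsingular limit. Since $y$ is bounded, so are $\gamma$ and the coefficients of $q_1$. Consequently,

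$$Ay=\gamma\hat p(A)Av+\kappa q_1(A)Av+q_1(A)A^2\hat x$$

is within $o(\kappa)$ of $\hat{\mathcal E}$. On the other hand, $\operatorname{dist}(b^\delta,\hat{\mathcal E})=\kappa(1+o(1))$. Hence $\|b^\delta-Ay\|>\alpha c'\kappa=\alpha\delta$ for large $j$, contrary to the stopping rule. □

LEMMA 4.7. *Assume (1.5). There is an integer $J_0$ with the following property. Let $t>0$, and let $\mathcal E_0\subset\mathcal G_0\subset\dots\subset\mathcal G_J$ be invariant subspaces such that each block $A[\mathcal G_j/\mathcal G_{j-1}]$ has a singular value $\sigma_j\in[t/C_2,C_2t]$. Then $J\le J_0$.*

*Proof.* Let $\phi_j,\psi_j\in\mathcal G_j\ominus\mathcal G_{j-1}$ be corresponding right and left singular vectors of unit norm. Then

$$\langle Ay,\psi_j\rangle=\sigma_j\langle y,\phi_j\rangle,\qquad y\in\mathcal G_j. \tag{4.2}$$

Lemma 4.2 gives $A\phi_j-\sigma_j\psi_j=Ah_j+e_j$ with $h_j,e_j\in\mathcal G_{j-1}$ and $t\|h_j\|+\|e_j\|\le C_1(1+C_2)t$. The vectors $f_j=\phi_j-h_j$ therefore satisfy

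$$t\|f_j\|+\|Af_j\|\le Dt,\qquad D=(1+C_1)(1+C_2).$$

Fix $K>C_1C_2(4D+1)$, and let $\Pi$ be the orthogonal projection onto the span of the $v_n$ with $t/K\le s_n\le Kt$. By (1.5), its rank is bounded independently of $t$. Hence, if $J$ exceeds a number $J_0$ that does not depend on $t$, there are indices $i<j$ such that $f=f_j-f_i$ satisfies $\|\Pi f\|\le K^{-2}$. Note that $f\in\mathcal G_j$ and $\langle f,\phi_j\rangle=1$.

Let $h$ be the component of $f$ along the $v_n$ with $s_n>Kt$, and put $e=A(f-h)$. Then $\|h\|\le2D/K$ and $\|e\|\le(2D+1)t/K$. Since $Ah+e=Af\in\mathcal G_j$, Lemma 4.2 gives $Af=Ah'+e'$ with $h',e'\in\mathcal G_j$ and $t\|h'\|+\|e'\|\le C_1(4D+1)t/K$. Now (4.2) with $y=f-h'$ yields

$$1\le\|h'\|+\|e'\|/\sigma_j\le C_1C_2(4D+1)/K<1,$$

a contradiction. □

LEMMA 4.8. *Assume (1.5). If $\mathcal X$ is real, assume that the eigenvalues of $A$ are real. Then the Circle Condition holds.*

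*Proof.* By Lemma 4.5, we may take $\mathcal E_0=\mathcal R(P_{r_0})$ for some $r_0>0$. For $0<t<r_0$, let $\mathcal F$ be the sum of $\mathcal E_0$ and the spectral subspace of $A$ for $|\lambda|\le t/4$. Apply Lemma 4.4 with $\tau=t/2$ between $\mathcal E_0$ and $\mathcal F$. Continue the chain to $\mathcal X$ by triangularizing the finite-dimensional operator $A[\mathcal X/\mathcal F]$, with the eigenvalues ordered by increasing modulus. We obtain three consecutive groups of blocks:

- low blocks, of norm at most $t/2$;
- middle blocks, which are scalars of modulus in $(t/4,4t)$;
- high blocks, whose inverses have norm at most $1/(4t)$.

By Lemma 4.7, there are at most $J_0$ middle blocks. Merge adjacent low blocks, and adjacent high blocks, for as long as the defining bounds can be preserved. By Lemma 4.3(a), merging two of the remaining low blocks would give a norm in $(t/2,C_2t/2]$. By Lemma 4.3(b) with $w=0$, merging two of the remaining high blocks would give a smallest singular value in $[4t/C_2,4t)$. Applying Lemma 4.7 to consecutive pairs, we find that at most $2J_0+1$ blocks of each kind remain.

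Choose $r\in[t,2t]$ at distance at least $t/(2J_0+2)$ from the moduli of the middle blocks. On $|w|=r$, every block has a resolvent of norm at most $(2J_0+2)/t$. At most $5J_0+1$ applications of Lemma 4.3(b), with $2t$ in place of $t$, give

$$\|(A[\mathcal X/\mathcal E_0]-wI)^{-1}\|\le C/t,\qquad|w|=r,$$

with $C$ independent of $t$. Finally, $A$ is similar to the direct sum of $A[\mathcal X/\mathcal E_0]$ and its invertible restriction to the finite-dimensional space $\mathcal E_0$. The Circle Condition follows. □

We now drop the assumption on $\mathcal S_\alpha$ and state the main results.

THEOREM 4.9. *Let $A$ be compact and injective, and assume (1.4). If $\mathcal S_\alpha$ is not meager, then the vectors of finite grade are dense and $\alpha\ge\alpha_*$.*

*Proof.* Combine Lemmas 4.5 and 4.6. □

THEOREM 4.10. *Let $A$ be compact and injective, and assume (1.5). If $\mathcal X$ is real, assume that the eigenvalues of $A$ are real.*

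(a) *If the Circle Condition holds, then $\alpha_*<\infty$. For every $\alpha>\alpha_*$, GMRES with Stopping Rule 1.1 is a regularization method and satisfies (3.1). For $1\le\alpha<\alpha_*$, the set $\mathcal S_\alpha$ is meager.*

(b) *If the Circle Condition fails, then $\bigcup_{\alpha\ge1}\mathcal S_\alpha$ is meager.*

*Proof.* Part (a) follows from Lemma 2.1(c) and Theorems 3.2 and 4.9. Part (b) follows from Lemma 4.8, since the union may be taken over integer $\alpha$. □

THEOREM 4.11. *Let $A$ be a compact injective operator on a real or complex Hilbert space, with $s_{n+1}/s_n\to0$. Then GMRES with Stopping Rule 1.1 is a regularization method if*

$$\alpha>\limsup_{n\to\infty}\frac1{\cos\theta_n}.$$

*If $\alpha$ is smaller than this limit superior, which may be infinite, then $\mathcal S_\alpha$ is meager.*

*Proof.* Combine Lemma 2.2 with Theorems 3.2 and 4.9. □

For well-separated eigenvalues, the passage from the finite eigenvector expansions of [2] to all solutions is possible exactly when infinite eigenvector expansions converge.

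COROLLARY 4.12. *Assume (1.5), and let $A$ have infinitely many eigenvalues, all algebraically simple, with $|\lambda_{n+1}|\le q|\lambda_n|$ for some $q<1$. Then GMRES is a regularization method for some $\alpha$ if and only if the eigenvectors, in this order, form a Schauder basis.*

*Proof.* If $\mathcal X$ is real, the eigenvalues are real because their moduli are distinct. So Theorem 4.10 applies.

Suppose that the eigenvectors form a basis. Every interval $[t,t/q]$ contains an $r$ with $r/|\lambda_n|\notin(q^{1/2},q^{-1/2})$ for all $n$. For $|w|=r$, the supremum and total variation of the sequence $w/(w-\lambda_n)$ are bounded in terms of $q$. Summation by parts bounds $R_w$.

Conversely, assume the Circle Condition. Each $|\lambda_n|$ lies between admissible radii $r'<r''\le4M^2r'$. The eigenvalues between these circles are bounded in number and separated by a fixed multiple of $r''$. The $n$th eigenprojection equals $f(A)(Q_{r''}-Q_{r'})$ for a Lagrange polynomial $f$, so it is uniformly bounded by (2.3). Each partial sum projection differs from an admissible $P_r$ by a bounded number of eigenprojections. The eigenvectors are complete by Lemma 2.1(a), and hence form a basis. □

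We remark that only Lemma 4.6 uses the minimization property of GMRES. The other lemmas of this section apply to any method that computes, from $b^\delta$ and $\delta$, an element of the closure of $\bigcup_m\mathcal K_m(A,b^\delta)$ with discrepancy at most $\alpha\delta$. Examples are restarted and range restricted GMRES and the Arnoldi–Tikhonov method, each with the discrepancy principle. Under the hypotheses of Theorem 4.10, if any such method regularizes for a nonmeager set of solutions, then GMRES regularizes for all solutions when $\alpha>\alpha_*$.

The theorems do not decide the case $\alpha=\alpha_*$. We also have not proved the necessity of the Circle Condition in a real space when $A$ has nonreal eigenvalues and (1.6) fails. Theorem 4.10 does apply to such an operator if complex data are admitted.

## 5. Examples.

This section applies the theory to a model operator and to the integral operators behind three problems from Hansen's Regularization Tools [7].

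**Example 5.1.** Let $s_n=1/n!$, and obtain $(u_{2j-1},u_{2j})$ by rotating $(v_{2j-1},v_{2j})$ through a fixed angle $\theta\in[0,\pi/2]$. Then $\theta_n=\theta$ for odd $n$ and $\theta_n=0$ for even $n$. Hence $\alpha_*=1/\cos\theta$, and every value in $[1,\infty]$ occurs. The operator is block diagonal, so the vectors of finite grade are dense. For $\theta=\pi/2$, nevertheless, every $\mathcal S_\alpha$ is meager. □

**Example 5.2.** Consider the Volterra operator

$$(Ax)(\sigma)=\int_0^\sigma\kappa(\sigma-\tau)x(\tau)\,d\tau$$

on $L^2(0,1)$. Assume that $\kappa\in C^\infty[0,1]$ vanishes to infinite order at the origin, but not identically in any neighborhood of it. This includes the inverse heat conduction problem `heat` of [2, Example 4.1].

The operator is injective by Titchmarsh's convolution theorem. Its kernel, extended by zero, is smooth on the unit square, so (1.4) holds. It has no eigenvalues, so only the zero vector has finite grade. By Theorem 4.9, $\bigcup_\alpha\mathcal S_\alpha$ is meager. The same is true for all the methods in the remark after Corollary 4.12. Kernels whose convolution powers are incomplete go back to Ginsberg and Newman [5]; here only the smoothness of the kernel is needed. □

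We turn to the Fredholm operators

$$(Ax)(\sigma)=\int_0^1e^{\phi(\sigma)\psi(\tau)}a(\tau)x(\tau)\,d\tau \tag{5.1}$$

on $L^2(0,1)$. Here $\phi,\psi\in C^1[0,1]$ are real and strictly monotone, and $a$ is continuous and positive almost everywhere.

THEOREM 5.1. *The operator (5.1) is injective and satisfies (1.5). If $\psi$ is not an affine function of $\phi$, then $\alpha_*=\infty$ and $\bigcup_\alpha\mathcal S_\alpha$ is meager. If $\psi$ is an affine function of $\phi$ and $a>0$ on $[0,1]$, then $\alpha_*<\infty$ and GMRES is a regularization method for $\alpha>\alpha_*$.*

*Proof.* If $Ax=0$, then analyticity shows that $ax$ is orthogonal to all powers of $\psi$. Hence $x=0$.

Differentiation of (5.1) shows that $A-JAL$ has rank one, where $L$ is multiplication by $\psi$ and $(Jy)(\sigma)=\int_0^\sigma\phi'y$. Thus $s_{n+k}(A)\le s_k(J)\|L\|s_n(A)$. Since $J$ is compact, (1.5) follows.

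Let $\psi=c_1\phi+c_2$ and $a>0$. Multiplication by $(e^{c_2\phi}/a)^{1/2}$ makes $A$ similar to a self-adjoint operator, whose singular values are comparable to those of $A$. Each interval $[t,2t]$ therefore contains a bounded number of moduli of eigenvalues. The Circle Condition follows, and Theorem 3.2 applies.

By Theorem 4.9, it remains to show that $\alpha_*<\infty$ forces $\psi$ to be affine in $\phi$. Below, $C$ denotes various constants independent of $n$.

If $\alpha_*<\infty$, then $\beta(\epsilon)>0$ for some $\epsilon$. The pair $g=Ax/\|Ax\|$, $h=x/\|Ax\|$ must violate the constraint in (1.7), since $g=Ah$. This gives $\|Ax\|^2\le C\|x\|\|A^2x\|$ for all $x$. Restriction to $\mathcal V_n$ yields $s_n(A^2)\ge s_n^2/C$. The norm of the exterior power $\wedge^nA$ is $s_1\cdots s_n$, so

$$\|(\wedge^nA)^2\|\ge C^{-n}\|\wedge^nA\|^2. \tag{5.2}$$

On $L^2$ of the simplex $0<\sigma_1<\dots<\sigma_n<1$, the kernel of $\wedge^nA$ is the determinant formed from the kernel (5.1). Let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula [9] states that

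$$\det[e^{\xi_i\eta_j}]_{i,j=1}^n=\frac{\Delta(\xi)\Delta(\eta)}{1!\cdots(n-1)!}\int_{U(n)}e^{\operatorname{tr}(\operatorname{diag}(\xi)\,U\operatorname{diag}(\eta)\,U^*)}\,dU,$$

where $dU$ is the Haar probability measure. For $\xi_i=\phi(\sigma_i)$ and $\eta_j=\psi(\tau_j)$, the integral lies between $C^{-n}$ and $C^n$. Up to a constant depending on $n$, the kernel of $\wedge^nA$ is therefore positive and within a factor $C^n$ of $\Phi(\sigma)\Psi(\tau)$, where

$$\Phi=|\Delta(\phi(\sigma_1),\dots,\phi(\sigma_n))|,\qquad\Psi=|\Delta(\psi(\tau_1),\dots,\psi(\tau_n))|\prod_ja(\tau_j).$$

Comparison with this kernel of rank one turns (5.2) into

$$\langle\Phi,\Psi\rangle\ge C^{-n}\|\Phi\|\|\Psi\|. \tag{5.3}$$

Let $I_\phi$ and $I_\psi$ be the ranges of $\phi$ and $\psi$. By Heine's formula, $\|\Phi\|$ is the product of the norms of the first $n$ monic orthogonal polynomials for the image of $d\sigma$ under $\phi$. The same holds for $\|\Psi\|$ and the image of $a^2d\tau$ under $\psi$. These measures have almost everywhere positive densities on $I_\phi$ and $I_\psi$, because $\phi$ and $\psi$ map null sets to null sets. For such a measure on an interval $I$, the $j$th root of the $j$th norm tends to $|I|/4$, by the Erdős–Turán criterion [19, Chapter 4]. Hence

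$$\frac2{n^2}\log(\|\Phi\|\|\Psi\|)\to\log\frac{|I_\phi|}4+\log\frac{|I_\psi|}4. \tag{5.4}$$

Choose points $\sigma_1,\dots,\sigma_n$ that maximize $\Phi\Psi$, and let $\mu$ be a weak limit point of their normalized counting measures. Write $\mathcal L(\mu)=\iint\log|\xi-\eta|\,d\mu\,d\mu$. Replace the logarithm by $\max(\log,-N)$, pass to the limit in $n$, and then let $N\to\infty$. By (5.3) and (5.4), the images of $\mu$ under $\phi$ and $\psi$ satisfy

$$\mathcal L(\phi_*\mu)+\mathcal L(\psi_*\mu)\ge\log\frac{|I_\phi|}4+\log\frac{|I_\psi|}4.$$

Among probability measures on an interval $I$, the arcsine distribution is the unique maximizer of $\mathcal L$, and the maximum is $\log(|I|/4)$. Thus the monotone map $\psi\circ\phi^{-1}$ carries the arcsine distribution of $I_\phi$ to that of $I_\psi$. Comparison of the distribution functions shows that it is affine. □

**Example 5.3.** Map both intervals of the problem `baart` of [2, Example 4.2] affinely onto $[0,1]$. The operator then has the form (5.1) with constant $a$, where one of the functions $\phi,\psi$ is linear and the other is $\cos\pi\tau$. The problem `wing` has $\phi(\sigma)=-\sigma$, $\psi(\tau)=\tau^2$ and $a(\tau)=\tau$. By Theorem 5.1, GMRES with Stopping Rule 1.1 is not a regularization method for either operator, whatever the value of $\alpha$. □

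These conclusions do not conflict with the convergence observed in [2]. Each computation there concerns one solution, a particular noise vector and a matrix of order 100, for which every vector has finite grade. Our negative results concern the operators themselves and the worst-case limit (1.3). They show that this limit fails for all solutions outside a meager set, but they do not decide it for a particular smooth solution.
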